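# A Cube-Root Lower Bound for Gradient-Free Nash Equilibrium Seeking in $N$-Coalition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many adaptive rounds of cost evaluations are needed to locate the Nash equilibrium of an $N$-coalition game with $n$ scalar-action players. Every local cost is convex in its coalition's action and has an $L$-Lipschitz total gradient. The game mapping is $\chi$-strongly monotone, and $\kappa=L/\chi$. For $2\le\kappa\le\sqrt N$, we show that every randomized strategy evaluating $\mathrm{poly}(N)$ joint actions per round needs $\Omega((N\kappa)^{1/3}/\log N)$ rounds in the worst case to divide its initial error bound by four. This holds even with exact gradients and free communication. We also show that Gaussian smoothing with parameter $\mu$ moves the equilibrium by at most $\mu\sqrt{n(\kappa-1)}$, which is sharp within a factor of six when $n,\kappa\ge2$. This estimate yields a gradient-free strategy, using polynomial batches and pooled data, that reaches relative error $\varepsilon$ in $O((n\kappa)^{1/3}\log^3(3n\kappa)\log(1/\varepsilon))$ rounds. The lower bound is therefore tight up to logarithmic factors when the average coalition size is bounded.

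## I. Introduction

In an $N$-coalition game, the members of each coalition jointly minimize the average of their local costs, while the coalitions compete. Pang and Hu [1] gave a discrete-time method that seeks the Nash equilibrium (NE) of such a game from cost values alone. They smooth the costs with a Gaussian kernel, bound the displacement of the NE by $O(n^{5/2}\kappa\mu)$, and prove geometric convergence to a neighborhood of the displaced point. The contraction factor that their analysis certifies is no smaller than $1-1/(48n(n+4)\kappa^2)$, as the middle diagonal entry of their iteration matrix shows.

This paper examines how far the displacement bound and the number of iterations can be improved under the same assumptions on the costs. We allow an iteration to use a large batch of evaluations and any amount of communication and computation. The two questions turn out to be linked. One round of evaluations reveals the smoothed game on a ball of radius $\mu$, and the displacement of the NE determines how large $\mu$ may be.

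**Related Work.** Coalition games were studied in continuous time in [2]. Discrete-time methods include the gradient-based scheme [3] and the zeroth-order schemes [1], [4]. Under the assumptions of [1], the game mapping is $\sqrt NL$-Lipschitz. The extragradient method [5] with finite differences therefore takes $O(\sqrt N\kappa\log(1/\varepsilon))$ rounds. We know of no better earlier bound for this class when $\kappa\le\sqrt N$. Lower bounds on the total number of evaluations in saddle-point problems appear in [6]. The displacement of the NE under spherical smoothing is bounded in [7, Lemma 4] by a perturbation argument that is linear in the condition number.

The parallel oracle model is due to Nemirovski [8]. Lower bounds for convex minimization in this model were developed in [8]–[11], but potential games cannot give our result. If the game mapping is a gradient, accelerated descent needs only $O(N^{1/4}\kappa^{1/2})$ rounds, which is below $(N\kappa)^{1/3}$ by the factor $(N/\kappa^2)^{1/12}$. Quadratic games cannot give it either, since one round of interpolation identifies them.

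Our construction takes hidden directions with increasing offsets from [8], and the idea of a shielding wall from Bubeck et al. [11]. It replaces the maximum used in those works by a non-potential priority rule. This rule is related to the play operator of hysteresis theory [12] and to the shift operators in fixed-point lower bounds [13].

The algorithmic devices in our upper bound are known. Randomized smoothing for parallel optimization comes from [14], and reweighting Gaussian samples across a ball comes from [11]. Anchored continuation [15] and extrapolation of resolvents with an amortized error bound [16], [17] were developed for higher-order variational inequalities. Our addition is the sharp displacement estimate, which lets these devices reach the lower bound.

**Contributions.** There are three results, all under Assumptions 1 and 2 below.

1). The main result is a lower bound for randomized strategies with $Q$ evaluations per round. For $\kappa\ge2$ and any coalition sizes, they need $\Omega(\min\{(N\kappa/\ell^2)^{1/3},\sqrt N/\ell\})$ rounds, where $\ell=\ln(2QN)$ (Theorem 2).

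2). For $n,\kappa\ge2$ and every partition into coalitions, the worst-case displacement of the NE under Gaussian smoothing is $\Theta(\mu\sqrt{n\kappa})$ (Theorem 1).

3). With polynomial batches and pooled data, $O((n\kappa)^{1/3}\log^3(3n\kappa))$ rounds halve the error bound (Theorem 3). This matches the lower bound up to logarithmic factors when $n=O(N)$ and $2\le\kappa\le\sqrt N$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $[v]_i$ for an entry of $v$, and $e_i$ for a coordinate vector. Also, $r_+=\max\{r,0\}$, and $\mathrm{Lip}(g)$ is the Lipschitz constant of $g$. The vector $\xi$ is standard Gaussian. Constants in $O(\cdot)$ are absolute in all proofs.

## II. Problem Statement

### A. Game Formulation

Coalition $i\in\{1,\dots,N\}$ has $n_i$ players, each with a real action, and $n=\sum_in_i$. Its joint action is $x^i\in\mathbb R^{n_i}$, and $x=(x^i,x^{-i})\in\mathbb R^n$. Player $j$ of coalition $i$ has local cost $f^i_j(x)$. The coalition costs and the game mapping are
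$$f^i=\frac1{n_i}\sum_{j=1}^{n_i}f^i_j,\qquad F=(\nabla_{x^1}f^1,\dots,\nabla_{x^N}f^N).$$
We adopt the conditions on the costs used in [1].

**Assumption 1.** Each $f^i_j$ is convex in $x^i$, and its total gradient $\nabla f^i_j$ exists and is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2.** For all $x,x'$, we have $\langle F(x)-F(x'),x-x'\rangle\ge\chi\|x-x'\|^2$, where $\chi>0$.

It follows that $\kappa=L/\chi\ge1$, that each block of $F$ is $L$-Lipschitz, and that $F$ is $\sqrt NL$-Lipschitz. The unique NE $x^*$ is the zero of $F$.

**Definition 1** ($Q$-parallel strategy). The strategy is given the coalition sizes, $L$, $\chi$, a point $x_0$, and a bound $R\ge\|x_0-x^*\|$. In each round it selects at most $Q$ points of $\mathbb R^n$ and receives the values of all local costs at those points. After the last round it outputs $\hat x$. Its choices are arbitrary measurable functions of a random seed and the answers from earlier rounds.

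**Remark 1.** An iteration of the method in [1] is one round with $Q=n+1$. Definition 1 pools all observations, so a lower bound in this model holds for every communication graph.

### B. Preliminaries on Gaussian Smoothing

For $\mu>0$, replace each local cost by $\mathbb E f^i_j(x+\mu\xi)$. The resulting game mapping is $F_\mu(x)=\mathbb EF(x+\mu\xi)$. It inherits the monotonicity and Lipschitz constants of $F$, so it has a unique zero $x^*_\mu$. As in [11], samples drawn around one center describe $F_\mu$ on a whole ball.

**Lemma 1.** *Under Assumption 1, let $c\in\mathbb R^n$, $\|\zeta\|\le1$, and*
$$Y=\big(F(c+\mu\xi)-F(c)\big)e^{\langle\xi,\zeta\rangle-\|\zeta\|^2/2}.$$
*Then $F_\mu(c+\mu\zeta)=F(c)+\mathbb EY$ and $\mathbb E\|Y\|^2\le3(n+4)NL^2\mu^2$.*

*Proof:* The exponential is the density of $\xi+\zeta$ relative to that of $\xi$, which gives the first claim. The second follows from $\mathbb E[\|\xi\|^2e^{2\langle\xi,\zeta\rangle-\|\zeta\|^2}]=e^{\|\zeta\|^2}(n+4\|\zeta\|^2)$. $\square$

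### C. Equilibrium of the Gaussian-Smoothed Game

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\|x^*_\mu-x^*\|\le\mu\sqrt{n(\kappa-1)}.$$
*For every $L\ge\chi>0$ and every partition of $n\ge2$ players, some game satisfying these assumptions has, for all $\mu>0$,*
$$\|x^*_\mu-x^*\|\ge\mu(\kappa-1)\sqrt{\frac{n-1}{2\pi\kappa}}.$$
*For $n,\kappa\ge2$, the two bounds differ by a factor of at most $\sqrt{8\pi}<6$.*

*Proof:* Let $X=x^*_\mu+\mu\xi$, so that $\mathbb EF(X)=0$. Apply Assumption 2 to $X$ and $x^*$ and take expectations:
$$\chi\big(\|x^*_\mu-x^*\|^2+n\mu^2\big)\le\mathbb E\langle F(X),X-x^*\rangle=\mu\,\mathbb E\langle F(X),\xi\rangle.$$
Let $X'$ be $X$ with $[\xi]_k$ replaced by zero. Since $X'$ is independent of $[\xi]_k$,
$$\mathbb E\big[[F(X)]_k[\xi]_k\big]=\mathbb E\big[[F(X)-F(X')]_k[\xi]_k\big]\le L\mu.$$
Summing over $k$ proves the upper bound.

For the example, write $x=(r,y)\in\mathbb R\times\mathbb R^{n-1}$. Put $a=\kappa^{-1/2}$ and $C=\{(r,y):\|y\|\le ar\}$. Give every player the cost
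$$\tfrac\chi2\|x\|^2+\tfrac{L-\chi}2\operatorname{dist}(x,C)^2.$$
Then $F=\chi x+(L-\chi)\Pi(x)$, where $\Pi$ projects onto the polar cone $\{r\le-a\|y\|\}$. Both assumptions hold, and $x^*=0$.

Membership in the polar cone gives the first inequality below. The second holds because $\|\Pi(x)\|=\operatorname{dist}(x,C)$, while $\|y\|-ar$ is $\sqrt{1+a^2}$-Lipschitz and nonpositive on $C$:
$$-[\Pi(x)]_1\ge\frac{a\|\Pi(x)\|}{\sqrt{1+a^2}}\ge\frac{a(\|y\|-ar)}{1+a^2}.$$
Write $x^*_\mu=(r_\mu,y_\mu)$, and let $\xi'$ be standard Gaussian in $\mathbb R^{n-1}$. By symmetry and convexity, $\mathbb E\|y_\mu+\mu\xi'\|\ge\mu\mathbb E\|\xi'\|\ge\mu\sqrt{2(n-1)/\pi}$. The first coordinate of $F_\mu(x^*_\mu)=0$ now gives
$$r_\mu\ge\frac{(\kappa-1)a}{1+a^2}\Big(\mu\sqrt{2(n-1)/\pi}-ar_\mu\Big).$$
Solving for $r_\mu$, with $\kappa a^2=1$, proves the lower bound. $\square$

## III. A Hard Family of $N$-Coalition Games

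We first build games with one player per coalition, so that $x=(x^1,\dots,x^N)\in\mathbb R^N$. Other coalition sizes are handled in the proof of Theorem 2.

Fix an even integer $T\ge2$, let $\ell=\ln(2QN)$, and set
$$\theta=8\sqrt{\ell/N},\quad \tau=\frac1{20T},\quad s=400T\theta,\quad \Lambda=4T,\quad m=\lceil\log_2(T+1)\rceil.$$
Throughout Sections III and IV we require
$$4s\theta\sqrt N\le1.\tag{1}$$
This implies $s\le1/4$ and $T\le N/2$. We will also use $\Lambda\theta=s/100$ and $\theta/s=\tau/20$.

Let $V=[v_1,\dots,v_T]\in\mathbb R^{N\times T}$ have orthonormal columns. Call $V$ *flat* if all its entries have magnitude at most $\theta$. Let $P_k$ project onto the orthogonal complement of $v_1,\dots,v_k$, with $P_0=I$. The games have three ingredients.

**Priority rule.** Define
$$\varphi(r)=\int_0^{r_+}\frac{w^m}{\tau^m+w^m}\,dw.$$
Given scores $h=(h_0,\dots,h_k)$ with $k\le T$, and a starting level $M_{-1}$, let
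$$p_j=\varphi(h_j-M_{j-1}),\qquad M_j=M_{j-1}+p_j,\qquad j=0,\dots,k.\tag{2}$$
Choose $M_{-1}$ so that $\sum_jp_j=1$, and call the resulting probability vector $p(h)$. Lemma 2 shows that it is well defined. A score receives weight only if it exceeds the level left by its predecessors.

**Clipping.** Let $\sigma$ be an odd $C^2$ function with $\sigma(r)=r$ for $|r|\le s$, $\sigma'(r)=0$ for $|r|\ge2s$, $0\le\sigma'\le1$, and $|\sigma''|\le2/s$. For instance, take $\sigma'(r)=\cos^2(\pi(|r|-s)/(2s))$ for $s\le|r|\le2s$. Then $|\sigma|\le2s$. On vectors, $\sigma$ acts entrywise.

**Wall.** For $0\le k\le T$, define
$$U_k(x)=\max\Big\{\langle u,x\rangle-\frac{\|u\|^2}{2s^2}:\ \|u\|\le s,\ |\langle v_j,u\rangle|\le s\theta\text{ for }j\le k\Big\},$$
$$Z(x)=\max\Big\{\langle u,x\rangle-s\|u\|_1-\frac{\|u\|^2}{2s^2}:\ \|u\|\le s\Big\}.$$
Let $\psi(w)=w-w^2/36$ on $[0,18]$ and $\psi(w)=9$ for $w\ge18$. Thus $0\le\psi\le9$ and $0\le\psi'\le1$. Put $\Psi(w)=\int_0^w\psi$.

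For $1\le k\le T$, the game $\Gamma_k$ uses the wall $W=U_k+Z$ and the scores
$$h_0(x)=\psi(W(x))-8,\qquad h_j(x)=-\langle v_j,\sigma(x)\rangle-5j\tau\quad(1\le j\le k).$$
With $g_i(x)=-\Lambda\sum_{j=1}^k[v_j]_i\,p_j(h(x))$, its costs are
$$f^i(x)=\tfrac12(x^i)^2+\Lambda\Psi(W(x))+\int_0^{x^i}\sigma'(r)\,g_i(r,x^{-i})\,dr.\tag{3}$$
Its game mapping is therefore
$$F(x)=x+\Lambda\psi(W(x))\nabla W(x)+\Lambda\sum_{j=1}^kp_j(h(x))\nabla h_j(x).\tag{4}$$
The hard game is $\Gamma_T$. The truncation $\Gamma_k$ depends only on $v_1,\dots,v_k$, and it will describe what a strategy sees in round $k$.

## IV. Lower Bound Analysis

Section IV-A shows that $\Gamma_T$ satisfies the assumptions, that its NE has a large component along every $v_j$, and that typical queries cannot distinguish it from a truncation. Section IV-B then draws $V$ at random.

### A. Auxiliary Results

We begin with the priority rule. The $\ell_1$ estimate in part 2 is what keeps the total gradients in (3) Lipschitz with a small constant.

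**Lemma 2.** *The map $p$ is well defined and $C^2$. For all $h,u\in\mathbb R^{k+1}$:*

1. *$\langle Dp(h)u,u\rangle\ge\frac12\|Dp(h)u\|^2$, and hence $\|Dp(h)\|\le2$.*
2. *$\|D^2p(h)[u,u]\|_1\le32m\|u\|^2/\tau$.*
3. *If $k'<k$ and $h_j\le\max_{l\le k'}h_l-2\tau$ for all $j>k'$, then $p(h)=(p(h_0,\dots,h_{k'}),0,\dots,0)$.*
4. *If $p_j(h)>0$, then $h_j\ge\max_lh_l-1-2\tau$.*

*Proof:* Since $m\ge2$, the function $\varphi$ is convex and $C^2$, with $0\le\varphi'<1$. Moreover,
$$\varphi(r)\ge r-2\tau,\qquad\varphi''(r)\le\frac{2m}\tau\big(\varphi'(r)+2^{-m}\big).\tag{5}$$
The first bound follows from $\int_0^\infty(1-\varphi')\le\tau+\tau/(m-1)$. For the second, use $\varphi''(r)\le m\varphi'(r)/r$ when $r\ge\tau/2$, and $\varphi''(r)\le mr^{m-1}/\tau^m$ when $0\le r\le\tau/2$.

Put $\alpha_j=\varphi'(h_j-M_{j-1})$. As a function of $M_{-1}$, the sum $\sum_jp_j=M_k-M_{-1}$ has derivative $\prod_j(1-\alpha_j)-1$. This is negative whenever the sum is positive. The sum vanishes for large $M_{-1}$ and tends to infinity as $M_{-1}\to-\infty$. Exactly one level therefore gives total weight one, and this level is $C^2$ in $h$ by the implicit function theorem.

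Let dots denote derivatives along the line through $h$ in direction $u$. By (2) and $M_k-M_{-1}=1$,
$$\dot p_j=\alpha_j(u_j-\dot M_{j-1}),\qquad \dot M_j=(1-\alpha_j)\dot M_{j-1}+\alpha_ju_j,\qquad \dot M_k=\dot M_{-1}.\tag{6}$$

For part 1, we have $\dot p_j(u_j-\dot M_{j-1})\ge\dot p_j^2$ and $2\dot p_j\dot M_{j-1}=\dot M_j^2-\dot M_{j-1}^2-\dot p_j^2$. Summing over $j$ gives $\langle\dot p,u\rangle\ge\frac12\|\dot p\|^2$.

For part 2, relations (6) and $\prod_j(1-\alpha_j)<1$ show that every $\dot M_j$ is a convex combination of the entries of $u$. Hence
$$2^{-m}\sum_j\dot M_{j-1}^2\le2^{-m}(T+1)\|u\|^2\le\|u\|^2.$$
Summing $\dot M_j^2\le(1-\alpha_j)\dot M_{j-1}^2+\alpha_ju_j^2$ over $j$ also gives $\sum_j\alpha_j\dot M_{j-1}^2\le\|u\|^2$. Set $c_j=\varphi''(h_j-M_{j-1})(u_j-\dot M_{j-1})^2\ge0$. By (5),
$$\sum_jc_j\le\frac{4m}\tau\sum_j(\alpha_j+2^{-m})(u_j^2+\dot M_{j-1}^2)\le\frac{16m}\tau\|u\|^2.$$
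Differentiating (6) gives
$$\ddot p_j=c_j-\alpha_j\ddot M_{j-1},\qquad\ddot M_j=(1-\alpha_j)\ddot M_{j-1}+c_j,\qquad\ddot M_k=\ddot M_{-1}.$$
The last two relations force $\ddot M_j\ge0$ for all $j$. Since $\sum_j\ddot p_j=0$, we have $\sum_j\alpha_j\ddot M_{j-1}=\sum_jc_j$. Thus $\|\ddot p\|_1\le2\sum_jc_j$, which proves part 2.

The levels $M_j$ are nondecreasing, and (5) gives $M_j\ge\max_{l\le j}h_l-2\tau$. For part 3, start (2) at the level belonging to $(h_0,\dots,h_{k'})$. All later weights then vanish, so by uniqueness this is also the level belonging to $h$. For part 4, $p_j>0$ implies $h_j>M_{j-1}\ge M_k-1$. $\square$

Next, we record the properties of the wall.

**Lemma 3.** *The functions $U_k$ and $Z$ are nonnegative and convex. Their gradients have norm at most $s$ and are $s^2$-Lipschitz. In addition:*

1. *$U_k(x)\ge s\|P_kx\|-\frac12$ and $Z(x)\ge s\|x-\sigma(x)\|-\frac12$. Also, $Z=0$ on $[-s,s]^N$.*
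2. *$P_k\nabla U_k(x)$ is a nonnegative multiple of $P_kx$.*
3. *If $|\langle v_j,x\rangle|\le\theta\|P_kx\|$ for all $j>k$, then $U_k,\dots,U_T$ have the same value and gradient at $x$.*

*Proof:* Each function is the conjugate of a closed $s^{-2}$-strongly convex function. Its gradient is therefore the unique maximizer $u$ and is $s^2$-Lipschitz. Taking $u=0$ shows nonnegativity.

For part 1, test $U_k$ with $u=sP_kx/\|P_kx\|$. Test $Z$ with $u=s(x-\bar x)/\|x-\bar x\|$, where $\bar x$ is the projection of $x$ onto $[-s,s]^N$. Here $\langle u,\bar x\rangle=s\|u\|_1$ and $\|x-\bar x\|\ge\|x-\sigma(x)\|$. If a denominator vanishes, nonnegativity suffices. On the cube, $\langle u,x\rangle\le s\|u\|_1$ for every $u$, so $Z=0$.

For part 2, rotating or shrinking $P_ku$ within the range of $P_k$ preserves feasibility. At the maximizer it is therefore aligned with $P_kx$, and it is zero if $P_kx=0$.

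For part 3, let $u=\nabla U_k(x)$. Part 2 and the hypothesis give $|\langle v_j,u\rangle|\le\theta\|P_ku\|\le s\theta$ for $j>k$. Thus $u$ remains feasible, and hence optimal, when those constraints are added. $\square$

We can now verify the assumptions.

**Lemma 4.** *Let $V$ be flat and put $\omega=mT^3\theta^2$. The game mapping of $\Gamma_T$ is $0.98$-strongly monotone. Each $f^i$ is convex in $x^i$ and satisfies*
$$\mathrm{Lip}(\nabla f^i)\le1.02+O(\sqrt\omega+\omega).$$

*Proof:* Write $g_i=\langle a,p(h)\rangle$ with $a=-\Lambda(0,[v_1]_i,\dots,[v_T]_i)$. Flatness gives $\|a\|_\infty\le\Lambda\theta$ and $\|a\|\le\Lambda\theta\sqrt T$. By Lemma 3,
$$\|\nabla W\|\le2s,\quad \mathrm{Lip}(\nabla W)\le2s^2,\quad\mathrm{Lip}(\nabla h_0)\le3s^2,\quad\|Dh\|\le2.$$
We have $\nabla g_i=Dh^\top b$, where $b=Dp(h)^\top a$ and $\|b\|\le2\Lambda\theta\sqrt T$. Thus
$$|g_i|\le s/100,\qquad\|\nabla g_i\|\le4\Lambda\theta\sqrt T=O(\sqrt\omega).\tag{7}$$

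By Lemma 2-(2), the Hessian of $\langle a,p(\cdot)\rangle$ has norm at most $32m\Lambda\theta/\tau$. So $b$ is $(64m\Lambda\theta/\tau)$-Lipschitz in $x$. For a fixed vector $b=(b_0,b')$,
$$Dh(x)^\top b=b_0\nabla h_0(x)-\operatorname{diag}(\sigma'(x))Vb'.$$
Since $\|Vb'\|_\infty\le\theta\sqrt T\|b\|$, this expression has Lipschitz constant at most $(3s^2+2\theta\sqrt T/s)\|b\|\le\|b\|$. Combining the two estimates,
$$\mathrm{Lip}(\nabla g_i)\le128m\Lambda\theta/\tau+2\Lambda\theta\sqrt T=O(mT^2\theta).\tag{8}$$

Let $I$ be the integral in (3). By (7), its derivative $\partial_{x^i}I=\sigma'(x^i)g_i(x)$ has Lipschitz constant at most $0.02+O(\sqrt\omega)$. Its remaining derivatives are
$$\nabla_{x^{-i}}I=\int_0^{x^i}\sigma'(r)\nabla_{x^{-i}}g_i(r,x^{-i})\,dr.$$
The integrand vanishes for $|r|\ge2s$. By (7) and (8),
$$\mathrm{Lip}(\nabla_{x^{-i}}I)\le\sup\|\nabla g_i\|+2s\,\mathrm{Lip}(\nabla g_i)=O(\sqrt\omega+\omega).$$
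The gradient of $\Lambda\Psi(W)$ has Lipschitz constant at most $\Lambda(4s^2+18s^2)=O(\omega)$. Adding the quadratic term proves the smoothness bound.

For monotonicity, restrict $\langle F,u\rangle$ to any line with direction $u$. This restriction is Lipschitz. By (4), its derivative is almost everywhere
$$\|u\|^2+\Lambda\big(\psi'(W)\dot W^2+\psi(W)\ddot W\big)+\Lambda\sum_{j\ge1}\dot p_j\dot h_j+\sum_i\sigma''(x^i)g_i(x)[u]_i^2.$$
Convexity gives $\ddot W\ge0$. Lemma 2-(1) and $\dot h_0=\psi'(W)\dot W$ give
$$\sum_{j\ge1}\dot p_j\dot h_j\ge\tfrac12\dot p_0^2-\dot p_0\dot h_0\ge-\tfrac12\dot h_0^2\ge-\tfrac12\psi'(W)\dot W^2.$$
By (7), the sum over $i$ is at least $-0.02\|u\|^2$. The derivative is therefore at least $0.98\|u\|^2$, and integration proves strong monotonicity. Taking $u=e_i$ proves convexity in $x^i$. $\square$

**Lemma 5.** *If $V$ is flat, the NE of $\Gamma_T$ is $x^*=\sum_jy_jv_j$ with $5/2\le y_j\le6$ for every $j$.*

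*Proof:* Let $\hat F$ be (4) with $\sigma$ replaced by the identity and $Z$ by zero. By Lemma 3-(2), $\nabla U_T(Vy)$ lies in the range of $V$. Hence
$$\hat F(Vy)=V\Big(y-\Lambda(p_1,\dots,p_T)^\top+\Lambda\psi(U_T)V^\top\nabla U_T\Big).$$
The last two terms are bounded and continuous in $y$, so Brouwer's theorem provides $y$ with $\hat F(Vy)=0$. At this point,
$$|y_j-4Tp_j|\le9\Lambda s\theta\le0.01.\tag{9}$$
It follows that $\|y\|_1\le5T$ and $\|Vy\|_\infty\le5T\theta<s$. Thus $F=\hat F$ near $Vy$, and $x^*=Vy$.

At $x^*$ we have $W\le s\theta\|y\|_1\le1$, so $h_0\le-7$. By (9), $\min_jy_j\le4.01$. Since $5T\tau=1/4$, this gives $\max_jh_j\ge-4.26$. Lemma 2-(4), with $1+2\tau\le1.05$, now shows that $p_0=0$.

Consequently $\max_jy_j\ge3.99$ by (9), and a maximizing index has positive weight. Applying Lemma 2-(4) to that index gives $\max_jy_j-\min_jy_j\le1.3$. All $y_j$ therefore lie in $[2.69,5.31]$. $\square$

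Finally, we identify the queries that reveal at most one new direction. Call $x$ *$k$-generic* if
$$|\langle v_j,z\rangle|\le\theta\|P_{k-1}z\|\tag{10}$$
for every $j\ge k$ and every $z$ in any of the $2N$ subspaces $\operatorname{span}\{x,e_i\}$ and $\operatorname{span}\{\sigma(x),e_i\}$. No bound on $\|x\|$ is imposed.

**Lemma 6.** *At a $k$-generic point, $\Gamma_T$ and $\Gamma_k$ have the same cost values and the same total gradients.*

*Proof:* Let $x$ be $k$-generic, and let $z$ lie on a coordinate line through $x$. Then (10) holds for both $z$ and $\sigma(z)$. By Lemma 3-(3), the walls of both games agree with $U_{k-1}+Z$ at $z$, in value and gradient. For $j\ge k$, Lemma 3-(1) gives
$$|\langle v_j,\sigma(z)\rangle|\le\theta\big(\|P_{k-1}z\|+\|z-\sigma(z)\|\big)\le\frac\tau{20}\big(W(z)+1\big).$$

If $W(z)\le18$, these inner products are smaller than $\tau$ in magnitude. Hence $h_j(z)<h_k(z)-3\tau$ for all $j>k$.

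If $W(z)>18$, then $h_0(z)=1$. By (10) and (1), $h_j(z)\le\theta\|\sigma(z)\|\le2s\theta\sqrt N\le1/2$ for all $j>k$.

In both cases the hypothesis of Lemma 2-(3) holds strictly. The full and truncated priority rules therefore agree in a neighborhood of $h(z)$. So $g_i(z)$ and $\nabla g_i(z)$ are the same in the two games. By (3), these quantities along the $i$-th coordinate line, together with $W(x)$ and $\nabla W(x)$, determine $f^i(x)$ and $\nabla f^i(x)$. $\square$

### B. Main Results

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix any coalition sizes, $x_0$, $R>0$, $Q\ge1$, and $L,\chi>0$ with $\kappa\ge2$. Let $\ell=\ln(2QN)$, and let $t$ be an integer with*
$$1\le t\le c_0\min\Big\{\Big(\frac{N\kappa}{\ell^2}\Big)^{1/3},\ \frac{\sqrt N}\ell\Big\}.$$
*For every randomized $Q$-parallel strategy with $t$ rounds, there is a game satisfying Assumptions 1 and 2 and $\|x_0-x^*\|\le R$ on which*
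$$\Pr\big(\|\hat x-x^*\|>R/4\big)\ge9/10.$$
*This remains true if each evaluation also returns all total gradients.*

*Proof:* Take $T=2t$. For small $c_0$, the bound $t\le c_0\sqrt N/\ell$ implies (1). Since $m=O(\ell)$, the other bound on $t$ gives $\omega=O(c_0^3\kappa)$. For $\kappa\ge2$ we have $0.98\kappa-1.02\ge0.47\kappa$. Lemma 4 therefore gives $\mathrm{Lip}(\nabla f^i)\le0.98\kappa$ for flat $V$, provided $c_0$ is small enough. By Lemma 5, $\|x^*\|\le6\sqrt T$.

It suffices to treat $n_i=1$, $\chi=0.98$, $x_0=0$, and $R=6\sqrt T$. For larger coalitions, let the first member control the scalar action in (3). Give every member the cost (3) plus half the squared norm of that coalition's remaining actions. The constants are unchanged, the extra actions vanish at the NE, and evaluations can be simulated from those of $\Gamma_T$. General $\chi$, $x_0$, and $R$ are obtained by replacing each cost $f$ with $(\chi/0.98)\rho^2f((x-x_0)/\rho)$, where $\rho=R/(6\sqrt T)$.

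Fix the strategy's seed and draw $V$ uniformly among orthonormal frames. Consider an auxiliary run in which round $k$ is answered by $\Gamma_k$. Its queries in round $k$ depend only on $v_1,\dots,v_{k-1}$. Its output $\hat x$ depends only on $v_1,\dots,v_t$. Let $\mathcal E$ be the event that:

- $V$ is flat;
- for each $k\le t$, all queries of round $k$ in this run are $k$-generic;
- $|\langle v_j,\hat x\rangle|\le\theta\|\hat x\|$ for all $j>t$.

We use the spherical cap bound [18, Lemma 2.2]. If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $b$ is a fixed unit vector, then $\Pr(|\langle v,b\rangle|>r)\le2e^{-dr^2/2}$.

Given $v_1,\dots,v_{k-1}$, each $v_j$ with $j\ge k$ is uniform on the unit sphere of the range of $P_{k-1}$. This range has dimension at least $N/2$. For a unit vector $b$ in it that is determined by $v_1,\dots,v_{k-1}$, the test $|\langle v_j,b\rangle|\le\theta/\sqrt2$ thus fails with probability at most $2e^{-N\theta^2/8}=2(2QN)^{-8}$.

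To secure (10) on a subspace $E$ of dimension at most two, it suffices to test an orthonormal basis of $P_{k-1}E$. Including the tests for flatness and for the output, there are at most $4tQNT+NT+T\le4QN^3$ tests. Hence $\Pr(\mathcal E)\ge31/32$.

On $\mathcal E$, Lemma 6 and induction over the rounds show that the auxiliary run equals the true run on $\Gamma_T$. Suppose that $\mathcal E$ holds and $\|\hat x-x^*\|\le R/4=1.5\sqrt T$. Then $\|\hat x\|\le7.5\sqrt T$, so $|\langle v_j,\hat x\rangle|\le7.5\,\theta\sqrt T\le0.01$ for $j>t$. Lemma 5 gives
$$\|\hat x-x^*\|\ge2.49\sqrt{T/2}>1.5\sqrt T,$$
a contradiction.

Thus, for every seed, with probability at least $31/32$ the frame is flat and the strategy fails. Averaging over seeds yields one flat frame on which the strategy fails with probability at least $9/10$. $\square$

**Remark 2.** Theorem 2 limits every geometric rate. Suppose a $Q$-parallel strategy guarantees $\mathbb E\|x_k-x^*\|^2\le(A\lambda^k+1/40)R^2$ after each round $k$, on the whole class. For any $t$ allowed by the theorem, the worst-case mean-square error after $t$ rounds exceeds $R^2/20$. Hence $\ln(1/\lambda)\le\ln(40A)/t$.

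## V. A Nash Equilibrium Seeking Strategy with Cube-Root Round Complexity

The strategy runs in phases, each of which halves the error bound $R$. Set
$$K=\sqrt N\kappa,\quad D=4\sqrt{n\kappa},\quad q=\lceil D^{2/3}\rceil,\quad J=\lceil2q\ln(6D)\rceil,\quad\eta=\frac1{2KJ},\quad\bar\ell=\ln(3n\kappa).$$
A phase uses $\mu=R/D$. By Theorem 1,
$$\|x^*_\mu-x^*\|\le R/4,\qquad\|x^*_\mu-x_0\|\le2R.\tag{11}$$

A *regularized mapping of modulus* $a\ge\chi$ has the form $H(x)=F_\mu(x)+(a-\chi)x-b$, with $b$ known. It is $a$-strongly monotone and $Ka$-Lipschitz. Two routines, Local$(H,c)$ and Track$(H,c)$, approximate its zero from a guess $c$. They are specified in the proofs of Lemmas 7 and 8.

> **Algorithm 1** (one phase)
>
> **Initialize:** $\mu=R/D$ and $w=x_0$.
>
> **Iteration** ($r=\lceil\log_2K\rceil,\dots,1,0$):
> 1. Set $a=2^r\chi$, $H=F_\mu+(a-\chi)(\cdot-x_0)$, and $\tilde w_{-1}=\tilde w_0=w$.
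> 2. For $k=0,\dots,J-1$, set $\tilde w_{k+1}=\mathrm{Track}\big(H+qa(\cdot-\tilde w_k),\,2\tilde w_k-\tilde w_{k-1}\big)$.
> 3. Set $w=\mathrm{Local}(H,\tilde w_J)$.
>
> **Output:** $w$.

### A. Auxiliary Results

In the next three lemmas, Assumptions 1 and 2 hold, and $H$ is a regularized mapping with modulus $a$ and zero $z$.

**Lemma 7.** *Let $\|c-z\|\le\mu$ and $\beta\in(0,1)$. Using one round of $\mathrm{poly}(n,\kappa,1/\beta)$ evaluations, Local$(H,c)$ returns a point within $\eta\mu$ of $z$ with probability at least $1-\beta$.*

*Proof:* Put $S=\lceil2K^2\ln(2/\eta)\rceil$. Draw $S$ independent batches of points $c+\mu\xi$. In a single round, estimate $F$ at these points and at $c$ by forward differences with spacing $\rho$. Each estimate uses $n+1$ evaluations and has error at most $\sqrt nL\rho$.

By Lemma 1, a batch provides an estimator of $F_\mu(x)$ for any $x$ with $\|x-c\|\le\mu$ chosen independently of that batch. The weights have second moment at most $3$, so the finite differences contribute a root-mean-square error of $O(\sqrt nL\rho)$. A polynomial batch size and a small enough $\rho$ make the total mean-square error at most $(\beta/S)(\eta\chi\mu/4)^2$.

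Starting at $c$, take $S$ steps of $x\mapsto x-H(x)/(K^2a)$, projecting each onto the ball $\|x-c\|\le\mu$. Estimate $H$ from a new batch at each step. With probability at least $1-\beta$, all estimation errors are at most $\eta\chi\mu/4$. An exact step multiplies the distance to $z$ by at most $\sqrt{1-K^{-2}}\le1-1/(2K^2)$. The final error is therefore at most
$$\mu e^{-S/(2K^2)}+\frac2a\cdot\frac{\eta\chi\mu}4\le\eta\mu.\qquad\square$$

In Lemmas 8 and 9, we assume that every call to Local whose precondition holds is successful.

**Lemma 8.** *Let $\Delta=\|c-z\|\le4R$. Without knowing $\Delta$, Track$(H,c)$ returns a point within $\eta\mu$ of $z$ after $O((1+\Delta/\mu)\bar\ell)$ calls to Local.*

*Proof:* For $\nu\ge a$, let $z(\nu)$ be the zero of $H+(\nu-a)(\cdot-c)$. Monotonicity gives $\langle c-z(\nu),z(\nu)-z\rangle\ge0$, and hence
$$\|z(\nu)-c\|\le\|z-c\|.\tag{12}$$
The distance from a point to the zero of a strongly monotone mapping is at most its residual divided by the modulus. Thus, for $a\le\nu'\le\nu$,
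$$\|z(\nu)-c\|\le\frac{Ka\Delta}\nu,\qquad\|z(\nu')-z(\nu)\|\le\Big(\frac\nu{\nu'}-1\Big)\|z(\nu)-c\|.$$

Start with $\nu=4KDa$. Then $c$ is within $\mu$ of $z(\nu)$, so Local applies. Given an approximation $\tilde z$ within $\eta\mu$ of $z(\nu)$, set
$$d=\|\tilde z-c\|+\mu,\qquad\nu'=\max\Big\{a,\frac\nu{1+\mu/(2d)}\Big\}.$$
We have $\|z(\nu)-c\|\le d\le\Delta+2\mu$. Therefore $\|z(\nu')-\tilde z\|\le\mu/2+\eta\mu\le\mu$, and Local applies again with guess $\tilde z$. The value $\nu=a$ is reached after $O((1+\Delta/\mu)\ln(4KD))$ calls. $\square$

**Lemma 9.** *If $\|H(\tilde w_0)\|\le3aR$, then steps 2 and 3 of Algorithm 1 return a point within $\eta\mu$ of $z$ after $O(q\bar\ell^2)$ calls to Local.*

*Proof:* Define the exact proximal sequence by $w_0=\tilde w_0$ and $H(w_{k+1})+qa(w_{k+1}-w_k)=0$. Strong monotonicity gives
$$\|w_J-z\|\le3R(1+1/q)^{-J}\le\mu/2.$$
Let $d_k=-H(w_k)/(qa)$. Then $\|d_0\|\le3R/q$, and $d_k=w_k-w_{k-1}$ for $k\ge1$. Monotonicity gives $\langle d_k-d_{k+1},d_{k+1}\rangle\ge0$, so
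$$\|d_{k+1}-d_k\|^2\le\|d_k\|^2-\|d_{k+1}\|^2.\tag{13}$$

We show inductively that $\|\tilde w_k-w_k\|\le k\eta\mu\le\mu/2$. Let $\Delta_k$ be the error of the guess passed to Track at step $k$. The exact proximal map is nonexpansive, so the induction hypothesis gives
$$\Delta_0\le\|d_0\|,\qquad\Delta_k\le\|d_{k+1}-d_k\|+2\mu\quad(k\ge1).$$
By (13), $\Delta_k\le4R$. Lemma 8 therefore applies and adds at most $\eta\mu$ to the error, which completes the induction.

By (13) and the Cauchy–Schwarz inequality,
$$\sum_{k<J}(1+\Delta_k/\mu)\le3J+(1+\sqrt J)\frac{3D}q=O(q\bar\ell),$$
where we used $D\le q^{3/2}$. Lemma 8 now gives the stated number of calls. Finally, $\|\tilde w_J-z\|\le\mu$, so step 3 has the stated accuracy. $\square$

### B. Main Results

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. For some $Q=\mathrm{poly}(n,\kappa,\log(1/\varepsilon),1/\delta)$, there is a $Q$-parallel strategy that uses only cost values and achieves $\|\hat x-x^*\|\le\varepsilon R$ with probability at least $1-\delta$ in*
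$$O\big((n\kappa)^{1/3}\log^3(3n\kappa)\log(1/\varepsilon)\big)$$
*rounds.*

*Proof:* Let $H_r$, $a_r$, and $z_r$ be the mapping, modulus, and zero at stage $r$ of Algorithm 1. At the first stage, (11) gives $\|H_r(x_0)\|\le2K\chi R\le2a_rR$, so Lemma 9 applies.

By (11) and (12), applied to $F_\mu$ with center $x_0$, every $z_r$ is within $2R$ of $x_0$. If $\|w-z_r\|\le\eta\mu$, then
$$\|H_{r-1}(w)\|\le a_{r-1}\|z_r-x_0\|+Ka_{r-1}\eta\mu\le3a_{r-1}R.$$
Lemma 9 thus applies at every stage. Since $z_0=x^*_\mu$, the output is within $\eta\mu+R/4\le R/2$ of $x^*$. The phase has $O(\bar\ell)$ stages and uses $O(q\bar\ell^3)$ rounds.

Run $\lceil\log_2(1/\varepsilon)\rceil$ phases, each time replacing $x_0$ by the output and halving $R$. Let $B$ be the resulting bound on the number of calls to Local, and stop if it would be exceeded. Taking $\beta=\delta/B$ in Lemma 7 and applying a union bound completes the proof. $\square$

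**Remark 3.** Let $n=O(N)$ and $2\le\kappa\le\sqrt N$, so that $(N\kappa)^{1/3}\le\sqrt N$. Let $Q$ be a sufficiently large polynomial in $N$, and let $N^{-O(1)}\le\varepsilon\le1/4$. By Theorems 2 and 3, the optimal number of rounds for error $\varepsilon R$ with success probability $2/3$ is $(N\kappa)^{1/3}$, up to factors polylogarithmic in $N$.

**Remark 4.** Algorithm 1 pools observations across coalitions, so Theorem 3 does not bound the number of neighbor-to-neighbor exchanges. The two theorems do not match in general for large coalitions or for $\kappa\gg\sqrt N$. Theorem 2 also does not show that the factor $\log(1/\varepsilon)$ is necessary.

## VI. Conclusions

Under the cost assumptions of [1], with $2\le\kappa\le\sqrt N$, every strategy using polynomial batches needs $\Omega((N\kappa)^{1/3}/\log N)$ rounds in the worst case. In particular, a fixed condition number does not allow a number of rounds independent of $N$. For bounded average coalition size, Gaussian smoothing with pooled data attains this bound up to logarithmic factors, because it displaces the equilibrium by only $O(\mu\sqrt{n\kappa})$. The optimal dependence on large coalition sizes is left open.
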